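# Polynomial-Time Learning of Full-Rank Threshold Automata: Extended Finite State Machines with Hidden Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns, from membership and equivalence queries, a class of extended finite state machines whose variables are hidden and computed. In a *threshold automaton*, each input carries an arbitrary rational parameter $p$, which is compared once with an affine function of the variables: $p<f(x)$ or $p\ge f(x)$. The outcome selects the next location and an affine update. We assume *full rank*, meaning that every update is onto.

The learner is not told the variables, guards or updates, and observes only acceptance. Its running time is polynomial in the size of the target, including the number of variables, and in the size of the largest counterexample. Given a bound on the bit length of the coefficients, it returns a full-rank model with the fewest locations and the fewest variables. Under a standard cryptographic assumption, polynomial-time learning becomes impossible if the rank condition is dropped, or if equality guards or interval guards are allowed.

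## 1. Introduction

Testing and verification need models, and active automata learning [Ang87] obtains them by running tests on a black box. For components that process data, the models wanted are extended finite state machines (EFSMs), in which guards and variables tie control flow to data flow.

Cassel, Howar, Jonsson and Steffen [CHJS16] extended Angluin's algorithm to one class of EFSMs, register automata. Three limitations separate their algorithm $SL^*$ from the general goal.

- Registers only hold copies of inputs. A balance or a running average can be stored only if the environment passes it as a parameter.
- The user must supply a *theory*, which lists every relation and constant that a guard may use.
- The polynomial bound counts *tree queries*, and one tree query can cost exponentially many tests.

**Contribution.** We remove all three limitations for full-rank threshold automata. These are EFSMs over the rationals that compare the input parameter once per step with an affine function of the variables, and whose updates are affine and onto. We prove the following.

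1. They can be learned exactly in polynomial time from membership and equivalence queries (Theorem 6.6). Given a bound on the bit length of the coefficients, a target with $n$ locations and actions $\Sigma$ needs at most $2|\Sigma|n^2$ equivalence queries. The result is then minimal in the class, both in locations and in variables.
2. Their equivalence is decidable in polynomial time (Theorem 4.5), so a teacher who knows the target is also efficient.
3. Unless Boolean formulas can be predicted with membership queries in polynomial time, the learning theorem fails without the rank condition. It also fails with equality or interval guards, even for one variable (Theorem 7.1).

The main technical step is a test of quadratic size that confirms a guard, even when the guard affects acceptance only through a long chain of other guards (Lemma 5.2).

The class contains the water pump and the timeout of [CHJS16], accounts with a hidden balance, and the arithmetic core of TCP's retransmission timer. It is incomparable with register automata: it has no equality guards, so it does not cover sequence numbers. The algorithm uses very large and very precise rational inputs, and we have not implemented it.

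**Related work.** Successors of $SL^*$ reduce the number of tests in practice, but keep store-only registers, a given theory and an exponential worst case [DFH+24, FJST26]. Learners for nominal automata over equality or order have no arithmetic [MSS+17, Zho24]. Polynomial time is known for register automata with a fixed permutation policy, using additional memorability queries [BFGT25]. Grey-box learning reads constraints from the running code [GVH+20]. Groz et al. infer EFSMs with registers in guards [GVS+26], to our knowledge without a polynomial bound for exact identification.

Symbolic automata have unknown guards but no variables [MM14, AD18]. Multiplicity automata have a hidden linear state, but numerical outputs and no branching on data [BBB+00]. Deterministic timed automata have hidden clocks, and Waga's learner for them has an exponential bound [Wag23]. We know of no earlier polynomial-time exact learner that combines hidden affine updates, an unbounded number of variables and data-dependent control.

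We borrow several ideas: register-consistency from [CHJS16], counterexample decomposition from [RS93], the bookkeeping of provably distinct states from [VGRW22], saturation of affine hulls from [Kar76], and symbolic perturbation from [EM90]. Detecting a hidden comparison by the bend it causes is familiar from neural network extraction [CJM20].

**Outline.** Section 2 presents the ideas on an example. Section 3 defines the model, and Section 4 its Nerode equivalence. Section 5 shows how to test and measure guards. Section 6 gives the learning algorithm, Section 7 the lower bounds, and Section 8 concludes.

## 2. Main Ideas

**Example (Retransmission timer).** TCP keeps a smoothed round-trip time $s$ and a variation $v$ [PACS11]. We omit the clock granularity and the limits on the timeout, and allow all rational inputs. The first input $\mathsf{sample}(p)$ sets $s:=p$ and $v:=p/2$. Each later one performs
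$$(s,v):=\left(\tfrac78s+\tfrac18p,\ \tfrac34v+\tfrac14|s-p|\right).$$
The input $\mathsf{wait}(p)$ is valid if $p<s+4v$, or, before the first sample, if $p<1$. A word is accepted if all its waits are valid.

The model has a rejecting sink and three other locations, with zero, one and two variables. (After the first sample, $s$ determines $v$.) The absolute value hides the guard $p<s$. □

**Steering.** A very large positive or negative parameter selects a branch whatever the threshold is. The learner can therefore follow any path without knowing the guards.

**Hidden guards.** The guard of $\mathsf{wait}$ decides acceptance, so bisection finds it. We say that it has level 1. The guard $p<s$ only moves a later threshold, and has level 2. In general, a guard of level $k$ shows itself by moving a guard of level $k-1$. Measuring it directly requires measuring that guard on both branches, so the cost is exponential in $k$.

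**Testing predictions.** We instead let the hypothesis predict the lower thresholds, and confirm each prediction by a test. Two queries suffice if acceptance flips exactly at the predicted value. This does not happen for $p<s$, because the update is continuous there. However, the threshold of $\mathsf{wait}$ *bends* at $p=s$, and three confirmations of that threshold prove the bend. A counting argument shows that this three-way recursion needs only $2k^2$ queries.

**Learning framework.** The learner guesses a control graph and fills in variables and guards level by level. Every failed test, and every counterexample, is traced back to a wrong edge of the graph.

## 3. Threshold Automata

Fix a finite set $\Sigma$ of actions. A *word* is a sequence of symbols $\alpha(p)$ with $\alpha\in\Sigma$ and $p\in\mathbb Q$. When we apply a function to a word, we mean its vector of values. All affine maps have rational coefficients, and a *form* is an affine map to $\mathbb Q$.

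**Definition 3.1 (Threshold automaton).** A *threshold automaton* has finitely many locations. Each location $q$ has a label $\lambda(q)\in\{0,1\}$ and a number $d_q$ of variables. The initial location has no variables. Each pair $(q,\alpha)$, called a *guard*, has

- a *threshold*, which is a form $f_{q,\alpha}:\mathbb Q^{d_q}\to\mathbb Q$, and
- for each *direction* $s\in\{-,+\}$, a successor $q'$ and an affine *update* $U_{q,\alpha^s}:\mathbb Q^{d_q}\times\mathbb Q\to\mathbb Q^{d_{q'}}$.

In state $(q,x)$, the symbol $\alpha(p)$ takes direction $s=-$ if $p<f_{q,\alpha}(x)$, and $s=+$ otherwise. The next state is $(q',U_{q,\alpha^s}(x,p))$. A word is accepted if it ends in a location labelled 1. The automaton has *full rank* if every update is onto. □

An unguarded transition is a guard with identical branches. Updates that only store inputs, never keeping one input in two variables, are onto. So are updates such as $x:=x+p$. We assume that all locations are reachable.

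**Paths.** A *path* is a sequence over $\Gamma=\{\alpha^-,\alpha^+:\alpha\in\Sigma\}$. A path $\pi$ leads to a location $q_\pi$. Composing its updates, and ignoring its guards, gives an affine map $X_\pi:\mathbb Q^{|\pi|}\to\mathbb Q^{d_{q_\pi}}$. Put
$$K(\pi)=\lambda(q_\pi),\qquad F(\pi,\alpha)=f_{q_\pi,\alpha}\circ X_\pi .$$

Under full rank, $X_\pi$ is onto, so $d_{q_\pi}\le|\pi|$. In particular, with $n$ locations, each has fewer than $n$ variables. If the coefficients of the automaton have at most $B$ bits, those of $X_\pi$ and $F(\pi,\alpha)$ have bit length polynomial in $B$ and $|\pi|$.

**Symbolic values.** Let $\mathbb V=\mathbb Q[M,M^{-1}]$, ordered by the sign of the leading coefficient. Threshold automata also run on words with values in $\mathbb V$. The size of such a word counts exponents in unary.

While building a word, we call a power of $M$ *huge* if its exponent exceeds 0 and all exponents used so far. It is *tiny* if its exponent is below all of these.

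A word is *generic* if its values, together with 1, are linearly independent over $\mathbb Q$. Distinct forms take distinct values on a generic word. Appending a value that contains a huge or tiny power preserves genericity.

If $M^e$ is huge, then $\alpha(\pm M^e)$ takes direction $\pm$ in every threshold automaton. For a word $u$ and a path $\rho$, let $u\langle\rho\rangle$ be $u$ followed by successive huge values that force $\rho$. In particular, $\langle\pi\rangle$ has the values $\pm M,\pm M^2,\dots,\pm M^{|\pi|}$.

**Lemma 3.2.** Let $\mathcal L$ be accepted by a full-rank threshold automaton with coefficients of at most $B$ bits, and let $w$ be a word over $\mathbb V$. All threshold automata for $\mathcal L$ classify $w$ alike. One ordinary membership query, computable in time polynomial in $B$ and the size of $w$, gives this classification.

*Proof.* A run on $w$ is determined by the signs of $|w|$ elements of $\mathbb V$, namely the differences between parameters and thresholds. Substituting a large enough integer for $M$ preserves these signs. So every automaton for $\mathcal L$ classifies $w$ as $\mathcal L$ classifies its large instances.

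For the automaton with $B$-bit coefficients, the differences have polynomial size. By Cauchy's root bound, an integer of polynomial bit length is large enough. □

From now on we ask membership queries over $\mathbb V$.

## 4. Nerode Equivalence and Ladders

In this section we fix a known full-rank threshold automaton with $n$ locations.

**Definition 4.1 (Equivalence and levels).** We define levels, and relations $\approx_k$ on paths of equal length, by simultaneous induction.

- For $k\ge0$, we write $\pi\approx_k\pi'$ if two conditions hold for all paths $\rho$ and actions $\alpha$. First, $K(\pi\rho)=K(\pi'\rho)$. Second, if one of $(\pi\rho,\alpha)$ and $(\pi'\rho,\alpha)$ has level at most $k$, then they have the same level and $F(\pi\rho,\alpha)=F(\pi'\rho,\alpha)$.
- The *level* of $(\pi,\alpha)$ is the least $k\ge1$ with $\pi\alpha^-\not\approx_{k-1}\pi\alpha^+$, if there is one. □

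Each $\approx_k$ is an equivalence relation that is preserved by appending a common path, and $\approx_{k+1}$ refines $\approx_k$. The relation $\approx_k$ involves only thresholds of level at most $k$.

**Lemma 4.2.**

(a) The level of $(\pi,\alpha)$ depends only on the guard $(q_\pi,\alpha)$.

(b) If $\pi\approx_{k-1}\pi'$ and $i\le k$, then $(\pi\rho,\alpha)$ has level $i$ exactly when $(\pi'\rho,\alpha)$ does.

(c) If no guard has level $k$, then none has a higher level. Hence all levels are at most $n|\Sigma|$.

(d) The levels can be computed in polynomial time. For each guard of level $k$, so can a path $\rho$ that witnesses $\pi\alpha^-\not\approx_{k-1}\pi\alpha^+$.

*Proof.* (a) Use induction on the level. Acceptance and lower levels depend only on locations. A difference $F(\pi\alpha^+\rho,\beta)-F(\pi\alpha^-\rho,\beta)$ can be written as $(z,y)\mapsto\Delta(X_\pi(z),y)$, where the form $\Delta$ depends on $\pi$ only through $q_\pi$. Since $X_\pi$ is onto, the difference vanishes exactly when $\Delta$ does.

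(b) A level $i\le k$ is determined by which of $\approx_0,\dots,\approx_{k-1}$ relate the two branches. We have $\pi\rho\alpha^s\approx_{k-1}\pi'\rho\alpha^s$ for both $s$, so the statement follows by transitivity.

(c) In this case $\approx_k$ equals $\approx_{k-1}$, so no guard has level $k+1$. Continue by induction.

(d) Suppose that the levels up to $k$ are known. To decide $\pi\approx_k\pi'$, keep for each pair of locations an affine subspace, initially empty. A path $\rho$ contributes the image of $z\mapsto(X_{\pi\rho}(z),X_{\pi'\rho}(z))$ to the pair $(q_{\pi\rho},q_{\pi'\rho})$. Start with $\rho=\epsilon$. Retain $\rho$ if its image is not contained in the current subspace. In that case, replace the subspace by the affine hull of the two, and examine all $\rho a$ with $a\in\Gamma$.

Each subspace grows at most $2n$ times, so at most $2n^3$ paths are retained, each of length less than $2n^3$. The final subspaces are closed under the updates, and therefore contain the images of all paths. The conditions of Definition 4.1 concern pairs of locations and affine equations between their variables. It thus suffices to check them on the retained paths. □

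A guard of level $k$ influences acceptance through a chain in which each direction determines the next threshold.

**Definition 4.3 (Ladder).** Let $(\pi,\beta)$ have level $k$. A *ladder* for it consists of actions $\beta_k=\beta,\beta_{k-1},\dots,\beta_1$ and paths $\rho_{k-1},\dots,\rho_0$. Its $2^k$ *ladder paths* are
$$\pi\ \beta_k^{s_k}\rho_{k-1}\ \beta_{k-1}^{s_{k-1}}\rho_{k-2}\ \cdots\ \beta_1^{s_1}\rho_0,\qquad s_i\in\{-,+\}.$$
The position of $\beta_i$ is *rung* $i$. We require:

1. For $i<k$, the guard at rung $i$ has level $i$ on every ladder path. Its form $F$ depends only on $s_{i+1}$. The two resulting forms $G_i^-$ and $G_i^+$ are distinct.
2. The value of $K$ on a ladder path depends only on $s_1$, and differs for the two values of $s_1$. □

**Lemma 4.4.** A ladder exists and can be computed in polynomial time.

*Proof.* For $k=1$, take for $\rho_0$ a witness of $\pi\beta^-\not\approx_0\pi\beta^+$.

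For $k>1$, the paths $\pi\beta^-$ and $\pi\beta^+$ are related by $\approx_{k-2}$ but not by $\approx_{k-1}$. By Lemma 4.2(b), they agree on all levels up to $k-1$. So there are $\rho_{k-1}$ and $\beta_{k-1}$ such that both pairs $(\pi\beta^\pm\rho_{k-1},\beta_{k-1})$ have level $k-1$, with distinct forms.

Take a ladder for the first pair. Its requirements involve only acceptance and guards of level at most $k-2$. Since $\pi\beta^-\approx_{k-2}\pi\beta^+$, it is also a ladder for the second pair, with the same forms and the same values of $K$. □

**Splitting continuations.** Let $w$ be a word whose actions are those of a ladder path up to and including rung $i$. Its *splitting continuation* is built from left to right.

- Along each $\rho_j$, append huge values of the prescribed signs.
- At a rung $j<i$, let $g^-$ and $g^+$ be the values of $G_j^-$ and $G_j^+$ on the word so far. If $g^-=g^+$, *stop* before this rung. Otherwise append $\beta_j$ with the value $(g^-+g^+)/2$ plus a tiny power.

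Consider two runs that are forced along the ladder through $w$, with opposite directions at rung $i$, and that then read the continuation. At the next rung they see the thresholds $g^-$ and $g^+$, and the value lies strictly between these. So they again take opposite directions, and so on. If the continuation does not stop, exactly one of the runs accepts. If $w$ is generic, it does not stop.

**Theorem 4.5.** Equivalence of full-rank threshold automata is decidable in polynomial time. For inequivalent automata, a counterexample can be computed in polynomial time.

*Proof.* Join the automata under a new initial location, where every $\alpha^-$ leads to the first initial location and every $\alpha^+$ to the second. Fix $\alpha$.

If $(\epsilon,\alpha)$ has a level, exactly one automaton accepts the splitting continuation of $\alpha(M)$. Substitute a large integer for $M$ as in Lemma 3.2.

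Otherwise $\alpha^-\approx\alpha^+$, where $\approx$ is the intersection of all $\approx_k$. We show by induction on $|v|$ that, if $\pi\approx\pi'$, the states $(q_\pi,X_\pi(z))$ and $(q_{\pi'},X_{\pi'}(z))$ agree on $v$ for every $z$. This is clear for $v=\epsilon$. Let $v$ start with the action $\beta$. If $(\pi,\beta)$ has a level, both states have the same threshold and take the same direction. If it has none, all four paths $\pi\beta^\pm,\pi'\beta^\pm$ are related by $\approx$. In both cases the induction hypothesis applies. □

## 5. Testing and Measuring Guards

Let $\mathcal L$ and $B$ be as in Lemma 3.2. In this section and the next, $\mathcal A$ is *any* full-rank threshold automaton for $\mathcal L$, and $q_\pi,X_\pi,K,F$ refer to it. The procedures see only $\mathcal L$ and $B$, so their conclusions hold for all such $\mathcal A$ at once.

Let $\mathcal H$ be a known full-rank threshold automaton, with corresponding $\hat X_\pi,\hat K,\hat F$. Levels and ladders always refer to $\mathcal H$.

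**Definition 5.1 (Claim).** Let $u$ be a generic word, called the *base*, that follows $\pi$ in $\mathcal A$ and $\hat\pi$ in $\mathcal H$.

- The *claim* $(u,\rho)$ has level 0. It states that $K(\pi\rho)=\hat K(\hat\pi\rho)$.
- If $(\hat\pi\rho,\beta)$ has level $k$, the *claim* $(u,\rho,\beta)$ has level $k$. It states that $F(\pi\rho,\beta)(u,y)=\hat F(\hat\pi\rho,\beta)(u,y)$ for all $y\in\mathbb V^{|\rho|}$. □

A claim of level 0 is decided by querying $u\langle\rho\rangle$. A claim of positive level is true as soon as the two thresholds agree after $u\langle\rho\rangle$, since each huge value carries its own power of $M$.

A *ladder word* for a claim of level $k\ge1$ starts with $u\langle\rho\rangle$ and continues with the actions of the ladder of $(\hat\pi\rho,\beta)$. Between the rungs it has values of the prescribed signs that are huge relative to all earlier values. Its path in $\mathcal H$ gives $k+1$ claims with base $u$: one at each rung, including the given claim, and one of level 0 at the end. If all are true, $\mathcal A$ takes the same directions as $\mathcal H$ after $u$, and the two agree on the word.

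**Lemma 5.2 (Test).** For a claim of level $k\ge1$, one can compute in polynomial time a set of at most $2k^2$ generic ladder words such that, if $\mathcal A$ and $\mathcal H$ agree on all of them, the claim is true.

*Proof.* Call $G_k=\hat F(\hat\pi\rho,\beta)$ the *node* of rung $k$, and $G_i^-,G_i^+$ the nodes of rung $i<k$. Let $p_i$ be the variable at rung $i$. Say that a rung $j<i$ *hangs on* a node $G$ of rung $i$ if
$$G_j^+-G_j^-=c\,(p_i-G)\quad\text{for some rational } c\ne0 .$$
The last variable that occurs in $G_j^+-G_j^-$ determines $i$, and the equation then determines $G$. So **each rung hangs on at most one node.**

If no rung hangs on $G$, call $G$ a leaf. Otherwise let $j$ be the earliest rung in the word that hangs on $G$, and let $G_j^-$ and $G_j^+$ be the children of $G$. The descendants of $G_k$ form a binary tree. Each of the $k-1$ lower rungs supplies the children of at most one node, so the tree has at most $k$ leaves. Let $\ell(G)$ be the number of leaves in the subtree of $G$.

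*Construction.* Let $w$ be a generic word that is the part of a ladder word before rung $i$. Let $G$ be the node that $\mathcal H$ uses there, and put $\theta=G(w)$. We construct a set $T(w)$ of at most $2\ell(G)^2$ ladder words with the following property.

> (∗) If $\mathcal A$ and $\mathcal H$ agree on $T(w)$, then the threshold of $\mathcal A$ for $\beta_i$ after $w$ is $\theta$.

The set $T(u\langle\rho\rangle)$ then proves the lemma.

Let $v$ be the splitting continuation of $w\,\beta_i(\theta)$. The values of $w$ and $v$, together with 1, are linearly independent. So $G_j^+-G_j^-$ vanishes at rung $j$ exactly when substituting $G$ for $p_i$ makes it the zero form, that is, when $j$ hangs on $G$. Thus $v$ does not stop if $G$ is a leaf, and otherwise stops at the rung of the children of $G$.

Choose a power $\eta$ that is tiny relative to both $w$ and $v$, and put
$$w_t=w\ \beta_i(\theta+t\eta)\ v,\qquad t\in\{-2,-1,1,2\}.$$
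These words are generic. Changing a value by $t\eta$ does not alter a strict comparison between elements that use only the powers in $w$ and $v$. Hence, in $\mathcal H$, the words with $t<0$ follow one of the two runs of the splitting continuation, and those with $t>0$ follow the other.

Suppose that the threshold of $\mathcal A$ after $w$ is not $\theta$. It does not involve $\eta$, so all $w_t$ take the same direction at rung $i$. Each value in $v$ contains a power that occurs in no earlier value and dominates $\eta$. Its comparison with any form in the earlier values therefore does not depend on $t$. We conclude:

> (∗∗) If the threshold of $\mathcal A$ after $w$ is not $\theta$, then all $w_t$ follow the same path in $\mathcal A$.

*Case 1: $G$ is a leaf.* Put $T(w)=\{w_{-1},w_1\}$. The automaton $\mathcal H$ accepts exactly one of these words. If $\mathcal A$ does too, then (∗∗) gives (∗).

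*Case 2: the children of $G$ are at rung $j$.* After $w_t$, the automaton $\mathcal H$ uses one child if $t<0$ and the other if $t>0$. The children differ by a nonzero multiple of $p_i-G$. So there are $g\in\mathbb V$ and rationals $a\ne a'$ such that the threshold of $\mathcal H$ after $w_t$ is
$$g+ta\eta\quad(t<0),\qquad g+ta'\eta\quad(t>0).$$
Choose both values of $t$ on a side whose child has the smaller $\ell$, and one value on the other side. Let $T(w)$ be the union of the three sets $T(w_t)$.

If $\mathcal A$ agrees with $\mathcal H$ on $T(w)$, then by induction it has the displayed thresholds for the three chosen $t$. These are not an affine function of $t$. So the three words do not all follow one path in $\mathcal A$, and (∗∗) gives (∗).

If the children have $\ell_1\le\ell_2$ leaves, then
$$|T(w)|\le2(2\ell_1^2+\ell_2^2)\le2(\ell_1+\ell_2)^2=2\ell(G)^2 .$$

*Sizes.* Each position introduces at most one new power of $M$. Apart from that power, its value is obtained by applying a form of polynomial size to values computed earlier. The bit lengths of the numerators and of a common denominator therefore grow by an additive polynomial amount per position. □

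A claim *passes its test* if $\mathcal A$ and $\mathcal H$ agree on this set. At level 0, it passes if it is true. A true claim may fail its test, but then a claim of lower level is false.

**Lemma 5.3 (Check).** A polynomial-time procedure CHECK, given a claim, either establishes that it is true, or returns a false claim with the same base. The returned claim is the given one or has lower level.

*Proof.* If the claim passes its test, it is true. If it fails at level 0, it is false.

Otherwise we have a ladder word on which $\mathcal A$ and $\mathcal H$ disagree, so one of the $k+1$ claims along that word is false. Test the $k$ claims of lower level. If they all pass, the given claim is false, and we return it. Otherwise repeat with *one* claim that failed.

There are at most $k+1$ rounds. Each lengthens the path of the claim by at most one ladder. □

**Lemma 5.4 (Measure).** Let $(\pi,\beta)$ have level $k$ in $\mathcal H$. A polynomial-time procedure MEASURE returns either $F(\pi,\beta)$, or a false claim with base $\epsilon$ and level less than $k$.

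*Proof.* Let $\theta=F(\pi,\beta)(\langle\pi\rangle)$. We first show how to compare $\theta$ with any $p$ for which $\langle\pi\rangle\beta(p)$ is generic.

Form the splitting continuation $v$ of this word. Its two runs give ladder paths $\tau^-$ and $\tau^+$, according to the direction at rung $k$, and $\hat K(\tau^-)\ne\hat K(\tau^+)$. Apply CHECK to the claims at the lower rungs and at the ends of both paths. If it returns a false claim, return that claim. Otherwise $\mathcal A$ follows $\tau^-$ on $\langle\pi\rangle\beta(p)v$ if $p<\theta$, and $\tau^+$ if not. One membership query tells which.

Write $\theta=\sum_{i=0}^{|\pi|}c_iM^i$. Up to known signs, the $c_i$ are the coefficients of $F(\pi,\beta)$. First let $\mathcal A$ have $B$-bit coefficients. Then the numerators and denominators of the $c_i$ are at most $2^b$ in absolute value, for a known polynomial $b$ in $B$ and $|\pi|$.

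We determine the $c_i$ from the top down. Comparing $\theta$ with
$$p=\sum_{j>i}c_jM^j+cM^i+M^{-1}$$
shows $c\le c_i$ or $c\ge c_i$. Bisection confines $c_i$ to an interval of length less than $2^{-2b-1}$, and continued fractions recover it.

Finally, make the two comparisons with $p=\theta\pm M^{-1}$. The comparison procedure is valid for every $\mathcal A$, and no threshold after $\langle\pi\rangle$ contains negative powers. So these last comparisons show that every $\mathcal A$ has the threshold $\theta$. □

## 6. The Learning Algorithm

### 6.1. Preliminaries

**Definition 6.1 (Skeleton).** A *skeleton* is a prefix-closed set $S\ni\epsilon$ of paths that reach pairwise distinct locations of $\mathcal A$, together with a *target* $[\sigma a]\in S$ for each $\sigma\in S$ and $a\in\Gamma$. We require $[\sigma a]=\sigma a$ if $\sigma a\in S$. The *edge* $(\sigma,a)$ is *correct* if $q_{\sigma a}=q_{[\sigma a]}$, and *wrong* otherwise. □

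For any path $\pi$, let $[\pi]$ be the member of $S$ reached from $\epsilon$ by following the edges.

The variables of a hypothesis will be future thresholds. A *probe* is a pair $e=(\rho,\beta)$ of a path and an action, and $ae$ denotes $(a\rho,\beta)$. The value of $e$ at a path $\pi$ is the form
$$\varphi_e(\pi):\ z\mapsto F(\pi\rho,\beta)(z,0),$$
in which the parameters of $\rho$ are set to zero. For a list $E$ of probes, put $\Phi_E(\pi)=(\varphi_e(\pi))_{e\in E}$. By construction,
$$\Phi_E(\pi)=g\circ X_\pi\quad\text{for an affine map $g$ that depends only on $E$ and $q_\pi$.}\tag{1}$$

**Definition 6.2 (Hypothesis).** A *$k$-hypothesis* is a full-rank threshold automaton $\mathcal H$ whose locations and successors are those of a skeleton, and in which $\sigma$ has the label $K(\sigma)$. The variables at $\sigma$ are indexed by a list $E_\sigma$ of probes. With $Y_\sigma=\Phi_{E_\sigma}(\sigma)$, we require:

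- (H1) $Y_\sigma$ is known and onto.
- (H2) For every edge, $\hat U_{\sigma,a}(Y_\sigma(z),p)=\Phi_{E_{[\sigma a]}}(\sigma a)(z,p)$.
- (H3) For every guard of level at most $k$, $\hat f_{\sigma,\alpha}\circ Y_\sigma=F(\sigma,\alpha)$.

All other thresholds are 0. The hypothesis is *complete* if no guard has level $k+1$. □

By (H1) and (1), $|E_\sigma|\le d_{q_\sigma}$. By (H2) and induction on $|\sigma|$,
$$\hat X_\sigma=Y_\sigma,\qquad \hat X_{\sigma a}=\Phi_{E_{[\sigma a]}}(\sigma a).\tag{2}$$
Every skeleton has a 0-hypothesis without variables. It is obtained from the membership queries $\langle\sigma\rangle$ for $\sigma\in S$.

### 6.2. Algorithm description

The algorithm keeps a set $N$ of pairs of paths that are known to reach different locations.

**Algorithm 1**

1. Put $S:=\{\epsilon\}$ and $N:=\emptyset$.
2. While there are $\sigma\in S$ and $a\in\Gamma$ such that $(\sigma a,\sigma')\in N$ for all $\sigma'\in S$, add $\sigma a$ to $S$.
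3. For each $\sigma\in S$ and $a\in\Gamma$ with $\sigma a\notin S$, choose a target with $(\sigma a,[\sigma a])\notin N$.
4. Build the 0-hypothesis, and extend it by Lemma 6.4 until it is complete. If a wrong edge is found, go to step 7.
5. Submit the hypothesis to an equivalence query. If it is correct, return it.
6. Find a wrong edge from the counterexample by Lemma 6.5.
7. For the wrong edge $(\sigma,a)$, add $(\sigma a,[\sigma a])$ to $N$. Go to step 2.

**Refuting an edge.** Both kinds of failure are handled by the following lemma.

**Lemma 6.3.** Given a $k$-hypothesis and a false claim with base $\epsilon$ and level at most $k$, one can find a wrong edge in polynomial time.

*Proof.* Let $(\sigma,a)$ be a correct edge with target $\sigma'$. We first show that a true claim about the path $\sigma'\rho$ remains true for $\sigma a\rho$. At level 0 this is immediate.

At a positive level, (1) and (2) give one affine map $g$ with $\hat X_\pi=g\circ X_\pi$ for both $\pi=\sigma'$ and $\pi=\sigma a$. Hence there is one form $\Delta$ such that, for both paths,
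$$\big(F(\pi\rho,\beta)-\hat F(\pi\rho,\beta)\big)(z,y)=\Delta(X_\pi(z),y).$$
If the left side vanishes for $\sigma'$, then $\Delta=0$, because $X_{\sigma'}$ is onto. So it also vanishes for $\sigma a$.

Now let the false claim concern the path $a_1\cdots a_r$. Let $C_t$ be the corresponding claim about
$$[a_1\cdots a_t]\ a_{t+1}\cdots a_r .$$
All these paths reach the same location of $\mathcal H$, so all $C_t$ have the same level. The claim $C_0$ is false. The claim $C_r$ is true, by the choice of labels or by (H3) and (2).

Apply CHECK to $C_{r-1},C_{r-2},\dots$ until it returns a false claim, say when applied to $C_t$. If it returns $C_t$ itself, then $C_t$ is false and $C_{t+1}$ is true. The edge $([a_1\cdots a_t],a_{t+1})$ is then wrong.

Otherwise it returns a false claim of lower level, and we start again with that claim. This happens at most $k$ times, and each time the path grows by an additive polynomial amount. □

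**Hypothesis construction.** Guards are added one level at a time. The variables that they need are propagated backwards along the edges.

**Lemma 6.4.** Given a $(k-1)$-hypothesis, one can compute in polynomial time a $k$-hypothesis on the same skeleton, or a wrong edge.

*Proof.* All calls to MEASURE use the given hypothesis. If one returns a false claim, Lemma 6.3 gives a wrong edge. Assume that none does.

To *offer* a probe $e$ to $\sigma$ means to append it to $E_\sigma$, unless $\varphi_e(\sigma)$ is already an affine function of $Y_\sigma$. This preserves (H1).

For every guard $(\sigma,\alpha)$ of level $k$, measure $F(\sigma,\alpha)$ and offer $(\epsilon,\alpha)$ to $\sigma$. Whenever a probe $e$ is appended to some $E_{\sigma'}$, do the following for every edge $(\sigma,a)$ with target $\sigma'$. Measure $\varphi_e(\sigma a)$, which has the shape
$$\varphi_e(\sigma a)(z,p)=\varphi_{ae}(\sigma)(z)+cp$$
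for a rational $c$, and offer $ae$ to $\sigma$.

Every probe offered leads, in the skeleton, to a guard of level $k$, so Lemma 5.4 applies. The process ends because $|E_\sigma|\le d_{q_\sigma}$ throughout.

Afterwards, (H2) has a unique affine solution $\hat U_{\sigma,a}$ for each edge, and (H3) can be solved for each guard of level $k$. Keep the thresholds of lower level.

Suppose that $(\sigma,a)$ is correct, with target $\sigma'$. By (1), $Y_{\sigma'}=g\circ X_{\sigma'}$ and $\Phi_{E_{\sigma'}}(\sigma a)=g\circ X_{\sigma a}$ for the same $g$. By (H1), $g$ is onto. So is $X_{\sigma a}$, and hence so is $\hat U_{\sigma,a}$. An update that is not onto therefore reveals a wrong edge.

If all updates are onto, the new automaton has full rank. By uniqueness, the old variables are updated as before. Acceptance and the forms of all guards of level less than $k$ are thus unchanged. So the guards of levels $1,\dots,k$ are the same as before, and we have a $k$-hypothesis. □

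**Counterexample analysis.** The path of a counterexample in $\mathcal A$ is unknown. We replace its values by directions, from right to left.

**Lemma 6.5.** Given a complete hypothesis and a counterexample, one can find a wrong edge in polynomial time.

*Proof.* Let the counterexample have length $r$. Add $M^{t-r-1}$ to its $t$-th value. Each perturbation is positive, infinitesimal, and dominates the earlier ones. Strict comparisons are therefore unchanged, and ties still take direction $+$, in both automata. The resulting word $w$ is generic, and the claim $(w,\epsilon)$ is false.

Suppose that we have a false claim with base $u\,\alpha(p)$ and path $\rho$. Consider the following candidates with base $u$, omitting any whose guard has no level:

- the two corresponding claims with paths $\alpha^-\rho$ and $\alpha^+\rho$;
- the claim $(u,\epsilon,\alpha)$.

One of them is false. To see this, let $s$ and $\hat s$ be the directions that $\mathcal A$ and $\mathcal H$ take on $\alpha(p)$ after $u$.

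- If $s=\hat s$, the claim with path $\alpha^s\rho$ is false. Fixing its first parameter to $p$ gives the claim that we started from.
- If $s\ne\hat s$ and the guard of $\mathcal H$ has a level, the two thresholds differ. So $(u,\epsilon,\alpha)$ is false.
- If that guard has no level, its branches are related by every $\approx_j$. So $\mathcal H$ makes the same prediction for $\alpha^s\rho$ as for $\alpha^{\hat s}\rho$, and the claim with path $\alpha^s\rho$ is again false.

Applying CHECK to the candidates thus yields a false claim with base $u$. Each step lengthens the path by an additive polynomial amount. After $r$ steps the base is $\epsilon$. By completeness and Lemma 4.2(c), every level is covered by (H3), so Lemma 6.3 applies. □

### 6.3. Correctness and termination

Every pair in $N$ reaches two different locations of $\mathcal A$. Step 2 therefore keeps the locations reached by $S$ pairwise distinct, and step 3 yields a skeleton.

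Let the target have $n$ locations. Then $|S|\le n$, and there are at most $2|\Sigma|n$ paths $\sigma a$. Each of them can be paired in $N$ with at most $n-1$ members of $S$. Every round but the last adds a new pair, so there are at most $2|\Sigma|n(n-1)+1$ rounds. The last round ends with a successful equivalence query.

For every $\mathcal A$, the map $\sigma\mapsto q_\sigma$ is injective and $|E_\sigma|\le d_{q_\sigma}$. This gives minimality.

**Complexity.** Members of $S$ have length less than $n$. A hypothesis has fewer than $n^2$ probes in total. Each new probe has an empty path or extends an earlier probe by one letter, so all probes have length less than $n^2$.

The coefficients of a hypothesis solve linear systems whose entries are coefficients of forms $F(\pi,\beta)$ with $|\pi|\le n+n^2$. Their bit length is therefore polynomial in $n$ and $B$, independently of the round and the level. Each round applies Lemma 6.4 at most $n|\Sigma|$ times and Lemma 6.5 at most once. We have proved:

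**Theorem 6.6.** Let $\mathcal L$ be accepted by a full-rank threshold automaton with $n$ locations and coefficients of at most $B$ bits. Given $\Sigma$ and $B$, Algorithm 1 returns a full-rank threshold automaton $\mathcal H$ for $\mathcal L$, with the following guarantees.

1. It asks at most $2|\Sigma|n^2$ equivalence queries, each for a full-rank threshold automaton with at most $n$ locations.
2. Its running time, including the number and bit size of its membership queries, is polynomial in $|\Sigma|$, $n$, $B$ and the bit size of the largest counterexample.
3. For every full-rank threshold automaton $\mathcal A$ for $\mathcal L$, the locations of $\mathcal H$ map injectively to locations of $\mathcal A$ with at least as many variables. □

**Remark 6.7.** Polynomial time does not require knowing $B$. For $s=2,4,8,\dots$, run the algorithm with $B=s$. Abort if a step cannot be carried out, or if the run exceeds the time bound for $n=B=s$ and the largest counterexample so far. The first run with $s\ge\max(n,B)$ succeeds, if no earlier one does. We do not claim parts 1 and 3 for this variant.

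**Remark 6.8.** Suppose that the target also has guards that separate $p\le f(x)$ from $p>f(x)$. All our membership queries are generic, so none meets a tie. If the teacher considers only words on which the target meets no tie, the algorithm learns the target on exactly those words. We do not claim exact learning of the ties in this setting.

## 7. Limits of the Result

Angluin and Kharitonov [AK95] proved that Boolean formulas cannot be predicted in polynomial time from random examples and membership queries, over arbitrary distributions, provided that one of three problems is intractable. These are deciding quadratic residuosity, inverting RSA, and factoring Blum integers.

**Theorem 7.1.** Assume that Boolean formulas are not predictable with membership queries in polynomial time. Then none of the following classes is learnable in polynomial time from membership and equivalence queries, even with arbitrary hypotheses that can be evaluated in polynomial time:

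(a) threshold automata without the rank condition;

(b) full-rank automata with one variable that may also branch on $p=f(x)$;

(c) full-rank automata with one variable that may also branch on $f(x)\le p<f(x)+1$.

*Proof.* Replacing equivalence queries by sampling turns a learner into a predictor [Ang88]. It therefore suffices to encode a formula $\psi$ by an automaton of polynomial size, to translate its examples, and to simulate membership queries.

By Barrington's theorem [Bar89], $\psi$ has a branching program of width 5 whose length $\ell$ is a fixed polynomial in a size bound for $\psi$. Following [PW90], we repeat the input. The finite control reads $\ell$ blocks $y^1,\dots,y^\ell$ of bits, given as actions 0 and 1, and executes instruction $j$ on block $j$. This produces a bit $b$. Call the blocks *consistent* if they all equal one assignment $y$; then $b=\psi(y)$. We use a third action $\#$, and reject all words of the wrong shape.

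(a) Consistency is a conjunction of polynomially many clauses, say $m$, each with two literals. While the blocks are read, the variable $c_t$ counts the true literals of clause $t$.

The automaton then reads $m$ symbols $\#(p)$ and keeps a flag, initially $b$, in its control. The $t$-th threshold is $c_t$ if the flag is 1, and 0 otherwise. The new flag is 1 exactly when $p$ is below the threshold. The final flag decides acceptance.

If the blocks all equal $y$ and every $p$ is $1/2$, the answer is $\psi(y)$. This translates examples. If the blocks are inconsistent, some $c_t$ is 0, so the answer does not depend on $b$. Every membership query can thus be answered with at most one query to $\psi$.

(b), (c) Choose independent uniform integers $r_{ij}\in\{1,\dots,2^\kappa\}$. The first symbol $\#(p_0)$ stores $x:=p_0$. Reading the blocks adds constants to $x$, so that finally
$$x=p_0+\sum_{i}\sum_{j\ge2}r_{ij}\,(y^j_i-y^1_i).$$
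All these updates are onto. A last symbol $\#(p)$ is accepted if $b=1$ and $p=x$ in case (b), or if $b=1$ and $x\le p<x+1$ in case (c). Consistent blocks with $p_0=p=0$ translate examples.

The simulator answers consistent queries using $\psi$, and rejects inconsistent ones. Its behaviour does not depend on the $r_{ij}$. For a fixed inconsistent query, some $r_{ij}$ occurs in $x$ with coefficient $\pm1$. Given the others, at most one value of this $r_{ij}$ makes the rejection wrong. Each answer is therefore wrong with probability at most $2^{-\kappa}$.

We cut the simulation off at the learner's time bound, which is polynomial in $\kappa$ and the other parameters. A polynomial $\kappa$ makes the total error probability negligible. □

## 8. Conclusions

Full-rank threshold automata can be learned in polynomial time from acceptance alone, together with their hidden variables, guards and updates. No theory or tree oracle has to be supplied. Under the assumption of Theorem 7.1, the result does not extend to updates of arbitrary rank, to equality guards, or to interval guards.

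Three questions remain open. The lower bound for arbitrary rank uses many variables, so the case of a fixed number of variables is not settled. We do not know whether ties can be learned exactly when strict and non-strict guards are mixed. Finally, real components accept inputs only from a bounded range, and it would be useful to know when the huge values in our queries can be avoided.
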